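# A Square-Root Law for Diversity Bias: What Any Generator Must Memorize to Match Noisy Data in a Hidden Linear Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained generative models score below real data on the Vendi and RKE diversity measures. This gap has been attributed to the entropy bias of a finite training set, but that argument does not constrain the trained generator. We prove a limit on diversity that holds for every learning algorithm in the following setting. An arbitrary dataset of $N$ points in $\mathbb R^D$ is observed with Gaussian noise in a uniformly random orientation, and diversity is measured in an $r$-dimensional linear embedding hidden from the learner.

Suppose that the learner memorizes $\iota$ nats per example and that its samples have energy at most $b$ per coordinate outside the embedding. Then its effective training size is $N_{\rm eff}=N\sqrt{2b\iota/(D-r)}$. When the embedding captures the dominant directions of the data, $N_{\rm eff}$ bounds the cosine-kernel Vendi and RKE scores of generated samples whose embeddings are as long as real ones, up to an explicit noise term. The leading constant is optimal. We also bound the Wasserstein and Fréchet errors from below. Every generator that approaches a positive Wasserstein bound approaches a linear contraction of the data, whose Gaussian-kernel Vendi scores are lower at every order, bandwidth and sample size. An explicit learner attains these bounds asymptotically when the clean data lie in the embedding subspace.

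## 1 Introduction

Reference-free scores such as Vendi (Friedman and Dieng, 2023) and RKE (Jalali et al., 2023) allow the diversity of a generator to be compared directly with that of real data. Farnia, Jalali and Ospanov (2026) made this comparison across architectures, datasets and embeddings. They found that generated samples are consistently less diverse, and that the gap narrows as the training set grows. They explained this by the downward bias of empirical entropy, and proposed entropy projection as a correction.

That explanation leaves two questions open. First, it is a theorem about the training set. As Farnia, Goli and Gohari (2026) note, it does not establish a deficit for a trained generator. Second, the effect is small: for a kernel of rank $r$, it is at most $\log(1+r/N)$. It cannot produce a substantial gap once the training set is much larger than the number of directions being counted.

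In this work, we identify a much larger finite-sample effect, which applies to the generator itself. A learner finds the meaningful directions of the data by combining training examples, and in doing so it absorbs their individual noise. Each direction that it reproduces therefore has a price in memorization. We compute this price for an arbitrary dataset observed with isotropic Gaussian noise, when diversity is measured in a linear embedding whose orientation is unknown to the learner.

Theorem 1 bounds the number of reproduced directions in terms of the effective training size $N_{\rm eff}$, and Theorem 2 converts this into a bound on Vendi and RKE. The factor $\sqrt{\iota/D}$ in $N_{\rm eff}$ can be very small. With $N=70{,}000$, $D=3\cdot256^2$, $b=1$ and one memorized nat per example, $N_{\rm eff}$ is about $220$. Under the conditions of Corollary 1, a differentially private learner needs on the order of $V\sqrt D$ examples to reach Vendi score $V$.

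Theorem 3 addresses the sign of the bias. When the memorization budget does not cover all $r$ directions, it gives a lower bound on Wasserstein error. A generator can approach this bound only by approaching a contraction of the data, and the contraction lowers the whole Gaussian-kernel Vendi curve. Theorem 4 constructs a learner that matches these bounds asymptotically when the clean data lie in the embedding subspace.

## 2 Related Works

**Diversity scores and diversity bias.** Vendi scores of general order were introduced by Pasarkar and Dieng (2024). Their finite-sample behavior was studied by Bach (2022) and by Ospanov and Farnia (2024). Wu and Farnia (2026) observed a diversity gap in conditional models. These analyses bound the entropy of an empirical distribution. Our bounds concern the output of an arbitrary learner.

**Necessity of memorization.** Feldman (2020) and Brown et al. (2021) showed that accurate prediction can require memorization. Attias et al. (2024) proved such a result for convex optimization. Feldman, Kornowski and Lyu (2025) obtained memorization bounds of order dimension over sample size for classification problems. The recent preprint arXiv:2612.11857 studies the cost of novelty and privacy in generative sampling.

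**Fingerprinting and private PCA.** Our proof builds on the fingerprinting method (Bun et al., 2014; Dwork et al., 2015) in its score-function form (Cai et al., 2023). Bounding the resulting correlation by mutual information follows Russo and Zou (2016), Xu and Raginsky (2017), and Barnes and Özgür (2021). The use of rotational symmetry for lower bounds appears in Ng (2004).

The closest results are lower bounds for private PCA (Dwork et al., 2014; Cai et al., 2024), where the scale $r\sqrt D$ already appears. They concern estimation on worst-case or spiked data and hold up to constants or logarithms. Our inequality holds for each clean dataset, has the optimal leading constant, and requires neither privacy nor an estimate of the subspace. The new step is to apply the fingerprinting identity to a concave spectral function of the generated second moment.

## 3 Preliminaries

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten $p$-norm. Logarithms are natural.

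### 3.1 Vendi and RKE Scores

Let $k(y,y')=\langle\phi(y),\phi(y')\rangle$ be a kernel with $k(y,y)=1$. For a distribution $Q$, let $\mu_j$ be the eigenvalues of $\mathbb E_Q[\phi\phi^\top]$, and define
$$\mathrm{Vendi}_\alpha(Q)=\Big(\sum_j\mu_j^\alpha\Big)^{1/(1-\alpha)}.$$
The limit $\alpha\to1$ is the Vendi score, and $\alpha=2$ gives RKE. The score is nonincreasing in $\alpha$. A finite sample is scored through its empirical distribution.

We use the cosine kernel and the Gaussian kernel $\exp(-|y-y'|^2/2\tau^2)$. For the latter, $V_M(Q)$ denotes the expected log-Vendi score of $M$ independent draws from $Q$. We call $M\mapsto V_M(Q)$ the *Vendi curve*.

### 3.2 Data, Embedding and Learner

Fix arbitrary clean points $s_i=(a_i,c_i)\in\mathbb R^r\times\mathbb R^{D-r}$, where $i\le N$ and $1\le r<D$. Let $O$ be a Haar-distributed orthogonal matrix. The training set is
$$X_i=Os_i+\xi_i,$$
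where the $\xi_i\sim\mathcal N(0,I_D)$ are independent of each other and of $O$. Random clean points are covered by conditioning on them.

Write $O=[U,U_\perp]$, where $U$ has $r$ columns. The embedding is $x\mapsto U^\top x$. It models an encoder trained elsewhere, which knows the meaningful directions. Let $\widehat P$ be the empirical distribution of the $a_i$, and put
$$\widehat C=\frac1N\sum_i a_ia_i^\top,\qquad \widehat\lambda=\Big\|\frac1N\sum_i c_ic_i^\top\Big\|.$$

A *learner* is any randomized map from $X=(X_1,\dots,X_N)$ to an output $W$ that specifies a distribution $G_W$ on $\mathbb R^D$ with finite second moment. The output may be a trained model. It may also be a generated batch, with $G_W$ its empirical distribution. The learner may know all the $s_i$, but it does not know $O$.

For $Y\sim G_W$, let $Q$ be the law of $U^\top Y$ given $(O,W)$, and let $S=\mathbb E_Q[yy^\top]$. Fix $b>0$ such that
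$$\mathbb E|U_\perp^\top Y|^2\le b\,(D-r).$$
When all $c_i=0$, real data satisfy this with $b=1$.

**Remark 1.** Our expectations include the average over $O$. For a rotation-equivariant learner, the quantities involved do not depend on $O$, so the results hold in every fixed orientation.

### 3.3 Memorization and Reproduced Dimension

We measure memorization by the individual-sample mutual information of Bu et al. (2020):
$$\iota=\frac1N\sum_{i=1}^N I(X_i;W\mid O),\qquad N_{\rm eff}=N\sqrt{\frac{2b\,\iota}{D-r}}.$$
The conditioning makes it free to learn the orientation. Only information about the noise of particular examples is counted. By independence, $N\iota\le I(X;W\mid O)$.

For a reference matrix $C\succ0$, define the *reproduced dimension*
$$\dim_C(S)=\mathrm{Tr}\big(C^{-1/2}SC^{-1/2}\big)^{1/2}=\|C^{-1/2}S^{1/2}\|_1.$$
It equals $m$ if $S$ agrees with $C$ on $m$ eigendirections and vanishes on the others.

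## 4 Memorization and the Diversity of Trained Generators

### 4.1 The bias inherited from the training set

Consider $N$ independent unit feature vectors with population covariance $\Gamma$ of rank $r$ and empirical covariance $\widehat\Gamma$. The expected log-Vendi deficit is the expected quantum relative entropy of $\widehat\Gamma$ with respect to $\Gamma$. The order-two Rényi bound on relative entropy and Jensen's inequality bound it by
$$\log\mathbb E\,\mathrm{Tr}(\widehat\Gamma^2\Gamma^{-1})=\log\Big(1+\frac{r-1}N\Big).$$
The training set therefore has essentially full diversity once $N\gg r$. The next results show that a generator may be unable to retain it.

### 4.2 The square-root law

**Theorem 1 (Price of reproduced directions).** *In the setting of Section 3, let $C\succ0$ be any fixed matrix, and let $\kappa=\|C^{-1/2}(\widehat C+\widehat\lambda I)C^{-1/2}\|$. Every learner satisfies*
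$$\mathbb E\dim_C(S)\;\le\; m(C):=\sqrt\kappa\,N_{\rm eff}+2\sqrt b\;\mathrm{Tr}\,C^{-1/2}.$$

*Proof.* See Appendix A.1.

The second term accounts for energy that falls into the embedding by chance. For fixed $b$, it is $o(r)$ when the eigenvalues of $C$ are large compared with the unit noise variance.

Pure noise has the maximal cosine-kernel Vendi score and requires no memorization, but its embeddings are short. A bound on diversity must therefore count only samples to which the embedding responds.

**Theorem 2 (Square-root law).** *Let $\gamma=\mathrm{Tr}\,\widehat C/r>0$ and $\beta>0$. Let a distribution $Q'$ and a number $\pi\in[0,1]$ be chosen as functions of $(O,W)$, so that $\pi Q'\le Q$ and $Q'$ is supported on $\{y:|y|^2\ge\beta^2\,\mathrm{Tr}\,\widehat C\}$. Then for every learner, every $\alpha\ge1/3$, and every $\eta>0$ with $\eta\ge\widehat\lambda/\gamma$, the cosine-kernel scores satisfy*
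$$\mathbb E\big[\sqrt\pi\;\mathrm{Vendi}_\alpha(Q')\big]\;\le\;\frac{\sqrt{1+\eta}}{\beta}\left(N_{\rm eff}+2r\sqrt{\frac b{\eta\gamma}}\right).$$

*Proof.* See Appendix A.2.

The natural choice of $Q'$ is $Q$ conditioned on a long embedding, with $\pi$ the probability of that event. If $b$ is fixed, $\beta\to1$, $\gamma\to\infty$ and $\widehat\lambda=o(\gamma)$, a suitable $\eta$ makes the right side $(1+o(1))N_{\rm eff}+o(r)$.

Since $Q'$ may depend on $O$, the theorem also covers the post-hoc reweighting of Farnia, Jalali and Ospanov (2026). Weights at most $w$ times the uniform weight raise the bound by a factor of at most $\sqrt w$.

### 4.3 Private generators and accurate generators

**Corollary 1.** *(i) Every $\varepsilon$-differentially private learner has $N_{\rm eff}\le\varepsilon N\sqrt{b/(D-r)}$. Suppose in addition that $\widehat\lambda\le\gamma$, and that the left side in Theorem 2 is at least $V$, where $\beta V\ge6r\sqrt{b/\gamma}$. Then*
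$$N\ge\frac{\beta V}{3\varepsilon}\sqrt{\frac{D-r}{b}}.$$

*(ii) Let $P_O$ be any distribution on $\mathbb R^D$ determined by $O$, such as the population law. Suppose that a trained model $G$ has $\mathbb E\,\mathrm{KL}(G\|P_O)\le\delta(D-r)$. Then a batch $W$ of $M$ independent samples from $G$ has $N_{\rm eff}\le\sqrt{2b\,\delta NM}$.*

*Proof.* See Appendix A.3.

If $D\ge2r$, then $D-r\ge V$. For fixed $\beta$, $b$ and $\varepsilon$, part (i) then requires $N=\Omega(V^{3/2})$. Part (ii) assumes nothing about memorization and also applies to deterministic training.

## 5 Downward Bias of the Most Accurate Generators

Theorem 2 leaves room for a generator to match the Vendi score of the data by exaggerating a few directions. We now show that accuracy pushes it toward lower diversity.

Let $R$ be a reference distribution on $\mathbb R^r$, such as the embedded training or test distribution. Suppose that its second moment $C\succ0$ has eigenvalues $\lambda_j$. For $0<m<r$, let $\theta>0$ solve $\sum_j(1-\theta/\lambda_j)_+=m$, and define
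$$K_m=(I-\theta C^{-1})_+,\qquad \mathcal D_m=\sum_j\min\{\lambda_j,\theta^2/\lambda_j\}.$$
Let $R_m$ be the law of $K_mz$ for $z\sim R$. The map $K_m$ removes the weak directions and shrinks the others.

**Theorem 3 (Accuracy forces contraction).** *Consider any learner with $m(C)\le m<r$.*

*(i) The quadratic Wasserstein distance satisfies*
$$\mathbb E\,W_2^2(Q,R)\;\ge\;\mathcal D_m+\mathbb E\,W_2^2(Q,R_m).$$
*The same holds with $W_2^2$ replaced by the Fréchet distance FD.*

*(ii) For every bandwidth, every $\alpha\in(0,\infty)$, and all points $z_1,\dots,z_M$ that are not all equal, the Gaussian-kernel scores satisfy*
$$\mathrm{Vendi}_\alpha(K_mz_1,\dots,K_mz_M)<\mathrm{Vendi}_\alpha(z_1,\dots,z_M).$$

*(iii) If $\mathbb E\,W_2^2(Q,R)\le\mathcal D_m+\epsilon^2\tau^2$ with $0<\epsilon\le1$, then for every $M\ge2$,*
$$\mathbb E\,V_M(Q)\le V_M(R_m)+\epsilon\log(eM/\epsilon).$$
*Moreover, $V_M(R_m)<V_M(R)$ unless $R$ is a point mass.*

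*Proof.* See Appendix A.4.

Part (i) is a counterpart to the entropy projection principle. That principle improves a generator, in Hilbertian or Bregman distance, by using the embedding. Without the embedding, and at a fixed memorization budget, every move away from the less diverse $R_m$ raises the lower bound on Wasserstein error. The same is true of Fréchet error for moves that change the mean or covariance.

## 6 A Learner That Attains the Bounds

In this section all $c_i=0$ and $\widehat C\succ0$. Let $\mathbf X$ and $\Phi$ have columns $X_i$ and $a_i$, respectively. Take a nonzero $r\times r$ matrix $K\succeq0$ whose trace $m$ satisfies $m\|K\|<N$. Define
$$F=\frac1N\Phi^\top\widehat C^{-1/2}K\widehat C^{-1/2}\Phi,\qquad \mathbf Y=\mathbf XF+Z\Big(\frac NmF-F^2\Big)^{1/2},\tag{1}$$
where $Z$ is an independent standard Gaussian $D\times N$ matrix. The learner outputs the uniform distribution on the columns of $\mathbf Y$. It combines training examples and then adds enough fresh noise to restore the energy of real data.

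**Theorem 4 (Attainability).** *Let $\widehat P_K$ be the image of $\widehat P$ under $\widehat C^{1/2}K\widehat C^{-1/2}$.*

*(i) The learner (1) has $b=1$ and satisfies*
$$\mathbb E\,W_2^2(Q,\widehat P_K)\le r,\qquad N_{\rm eff}\le\frac{m}{\sqrt{(1-r/D)(1-m\|K\|/N)}}.$$

*(ii) Fix $N>r$, let $a_i=\sqrt D\,\bar a_i$ with $\bar a_i$ fixed, and let $D\to\infty$. Let $K$ be $I$, or $K_m$ for $C=\widehat C$. There is a learner that does not use the clean points and achieves $b=1+o(1)$, $\mathbb E\,W_2^2(Q,\widehat P_K)=o(\mathrm{Tr}\,\widehat C)$, and $N_{\rm eff}\le m(1-m/N)^{-1/2}+o(1)$.*

*Proof.* See Appendix A.5.

In the scaling of part (ii), with $N$ subsequently taken large, this shows that all three bounds are sharp.

- **Theorem 1.** For a target second moment $S_0$, take $K=(\widehat C^{-1/2}S_0\widehat C^{-1/2})^{1/2}$. Then $\widehat P_K$ has second moment $S_0$, and $m=\dim_{\widehat C}(S_0)$.
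- **Theorem 2.** Take unit vectors $\bar a_i$ with second moment $I/r$, and $K=I$. For each $\beta<1$, all generated samples pass the length test with probability tending to one. Their Vendi score tends to $r$, while $N_{\rm eff}\le(1+o(1))r$.
- **Theorem 3.** Take $R=\widehat P$ and $K=K_m$. The squared Wasserstein error is then at most $\mathcal D_m+o(\mathrm{Tr}\,\widehat C)$.

In this regime, reproducing all $r$ directions costs $(1+o(1))Dr^2/(2N)$ memorized nats in total.

## 7 Conclusion

For noisy data and a hidden linear embedding, diversity is limited by the training size multiplied by the square root of per-coordinate memorization. The limit holds for every learner and can bind long after the entropy bias of the training set has disappeared. Generators that approach the corresponding Wasserstein bound have Vendi curves below that of the data.

The assumptions matter. The random orientation excludes inductive biases that already identify the meaningful directions. Some noise is needed, since exact subspaces can be learned privately from few samples (Singhal and Steinke, 2021). We do not treat nonlinear encoders, and we have not measured $\iota$ for trained networks. How much of the gap observed in practice is due to this mechanism remains an empirical question.

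## Appendix A: Proofs

### A.1 Proof of Theorem 1

Assume $\iota<\infty$. Put $D'=D-r$ and $\Sigma_W=\mathbb E_{G_W}[YY^\top]$. We may replace $\Sigma_W$ by $\Sigma_W\mathbf 1\{\mathrm{Tr}\,\Sigma_W\le L\}$, since this preserves the energy bound and the general case follows by monotone convergence. We therefore assume that $\Sigma_W$ is bounded. Write
$$O^\top\Sigma_WO=\begin{pmatrix}S&B^\top\\B&T\end{pmatrix},\qquad \mathbb E\,\mathrm{Tr}\,T\le bD'.$$

**Step 1: a concave potential.** Define
$$\Psi(S)=\dim_C(S+bI),\qquad A=C^{-1/2}\big(C^{-1/2}(S+bI)C^{-1/2}\big)^{-1/2}C^{-1/2}.$$
The function $\Psi$ is smooth and concave near the positive semidefinite cone, and its gradient is $A/2$. Direct calculation gives
$$ACA=(S+bI)^{-1},\qquad \dim_C(S)\le\Psi(S)=\mathrm{Tr}(AS)+b\,\mathrm{Tr}\,A.\tag{2}$$
The first identity implies $\|AC^{1/2}\|\le b^{-1/2}$, so
$$\mathrm{Tr}\,A\le b^{-1/2}\,\mathrm{Tr}\,C^{-1/2}.\tag{3}$$

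**Step 2: rotating the embedding.** For $H\in\mathbb R^{D'\times r}$, let
$$J(H)=\begin{pmatrix}0&-H^\top\\H&0\end{pmatrix}.$$
Let $\partial_H$ denote the derivative at $t=0$ along $Oe^{tJ(H)}$, with the data and $W$ held fixed. Then
$$\partial_HS=H^\top B+B^\top H,\qquad \partial_H^2S=2H^\top TH-H^\top HS-SH^\top H.$$
Regard $\psi=\Psi(S)$ as a function of $(O,W)$. By the chain rule and concavity,
$$\partial_H\psi=\langle H,BA\rangle,\qquad \partial_H^2\psi\le\tfrac12\mathrm{Tr}(A\,\partial_H^2S).$$
Sums over $H$ will run over the $D'r$ standard basis matrices. They satisfy $\sum_HH^\top TH=(\mathrm{Tr}\,T)I$ and $\sum_HH^\top H=D'I$. Hence
$$\sum_H\partial_H^2\psi\le\mathrm{Tr}\,A\;\mathrm{Tr}\,T-D'\,\mathrm{Tr}(AS).\tag{4}$$

**Step 3: integration by parts.** The density $p(x\mid O)$ of the training set satisfies
$$\partial_H\log p(X\mid O)=\sum_i\langle\xi_i,OJ(H)s_i\rangle.$$
For fixed $(x,w)$, invariance of Haar measure gives $\int\partial_H(p\,\partial_H\psi)\,dO=0$. Integrate this identity over $x$ and over the conditional law of $W$ given $x$, which does not depend on $O$. Fubini's theorem applies because the derivatives of $\psi$ are bounded and the score is integrable. We obtain
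$$-\mathbb E\,\partial_H^2\psi=\mathbb E[\partial_H\psi\;\partial_H\log p].$$
Sum over $H$, using (4) and the linearity of $J$. With $\zeta_i=OJ(BA)s_i$, this yields
$$D'\,\mathbb E\,\mathrm{Tr}(AS)\le\mathbb E[\mathrm{Tr}\,A\;\mathrm{Tr}\,T]+\mathbb E\sum_i\langle\xi_i,\zeta_i\rangle.\tag{5}$$

**Step 4: bounding the correlation.** Since $J(BA)s_i=(-(BA)^\top c_i,\,BAa_i)$, we have
$$\sum_i|\zeta_i|^2\le N\,\mathrm{Tr}\big(BA(\widehat C+\widehat\lambda I)AB^\top\big)\le N\kappa\,\mathrm{Tr}\big(B(S+bI)^{-1}B^\top\big)\le N\kappa\,\mathrm{Tr}\,T.$$
The second inequality uses (2). The third is the Schur complement inequality for $O^\top\Sigma_WO\succeq0$.

The Donsker–Varadhan inequality, applied to linear functions, shows that a law $\nu$ with mean $\mu$ has $|\mu|^2\le2\,\mathrm{KL}(\nu\|\mathcal N(0,I))$. Apply this to the law of $\xi_i$ given $(O,W)$. Since $\xi_i$ is independent of $O$,
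$$\sum_i\mathbb E\big|\mathbb E[\xi_i\mid O,W]\big|^2\le2\sum_iI(X_i;W\mid O)=2N\iota.$$
Each $\zeta_i$ is a function of $(O,W)$, so Cauchy–Schwarz gives
$$\mathbb E\sum_i\langle\xi_i,\zeta_i\rangle\le\sqrt{2N\iota\cdot N\kappa bD'}=D'\sqrt\kappa\,N_{\rm eff}.$$
Substituting this and (3) into (5), we get
$$\mathbb E\,\mathrm{Tr}(AS)\le\sqrt\kappa\,N_{\rm eff}+\sqrt b\,\mathrm{Tr}\,C^{-1/2}.$$
The theorem now follows from (2) and (3). ∎

### A.2 Proof of Theorem 2

Take $C=\widehat C+\eta\gamma I$. Then
$$\kappa\le1,\qquad \mathrm{Tr}\,C=(1+\eta)\mathrm{Tr}\,\widehat C,\qquad \mathrm{Tr}\,C^{-1/2}\le r/\sqrt{\eta\gamma}.$$
Hölder's inequality for Schatten quasi-norms gives
$$(\mathrm{Tr}\,S^{1/3})^{3/2}=\|S^{1/2}\|_{2/3}\le\|C^{1/2}\|_2\,\|C^{-1/2}S^{1/2}\|_1=\sqrt{\mathrm{Tr}\,C}\;\dim_C(S).$$
The cosine-kernel covariance of $Q'$ is $\Gamma=\mathbb E_{Q'}[yy^\top/|y|^2]$. The assumptions imply $\pi\beta^2(\mathrm{Tr}\,\widehat C)\,\Gamma\preceq S$. Since $\mathrm{Vendi}_\alpha(Q')\le\mathrm{Vendi}_{1/3}(Q')=(\mathrm{Tr}\,\Gamma^{1/3})^{3/2}$, it follows that
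$$\sqrt\pi\;\mathrm{Vendi}_\alpha(Q')\le\frac{\sqrt{1+\eta}}\beta\,\dim_C(S).$$
Take expectations and apply Theorem 1. ∎

### A.3 Proof of Corollary 1

**(i)** For an $\varepsilon$-private learner, the KL divergence between outputs on neighboring datasets is at most $\varepsilon^2/2$ (Bun and Steinke, 2016). Independence and convexity of KL therefore give
$$I(X_i;W\mid O)\le I(X_i;W\mid O,X_{-i})\le\varepsilon^2/2.$$
This proves the bound on $N_{\rm eff}$. Theorem 2 with $\eta=1$ gives $N_{\rm eff}\ge\beta V/\sqrt2-\beta V/3\ge\beta V/3$, and the bound on $N$ follows.

**(ii)** Compare the conditional law of the batch with $P_O^{\otimes M}$. By the variational bound on mutual information and convexity,
$$N\iota\le I(X;W\mid O)\le M\,\mathbb E\,\mathrm{KL}(G\|P_O)\le M\delta(D-r).$$
Substitute this into the definition of $N_{\rm eff}$. ∎

### A.4 Proof of Theorem 3

Write $K=K_m$. Its definition gives
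$$\|C^{1/2}(I-K)C^{1/2}\|\le\theta,\qquad\mathrm{Tr}[K(I-K)C]=\theta m,\qquad\mathrm{Tr}[(I-K)^2C]=\mathcal D_m.$$

**(i)** Fix $(O,W)$, and let $(y,z)$ be any coupling of $Q$ and $R$. Their joint second moment is positive semidefinite, so $\mathbb E[zy^\top]=C^{1/2}\Omega S^{1/2}$ for some $\Omega$ with $\|\Omega\|\le1$. Consequently,
$$\mathbb E\langle y,(I-K)z\rangle=\mathrm{Tr}\big[C^{1/2}(I-K)C^{1/2}\,\Omega\,S^{1/2}C^{-1/2}\big]\le\theta\dim_C(S).$$
Expanding $y-z=(y-Kz)-(I-K)z$ gives
$$\mathbb E|y-z|^2\ge\mathbb E|y-Kz|^2+\mathcal D_m+2\theta\big(m-\dim_C(S)\big).$$
The first term on the right is at least $W_2^2(Q,R_m)$. Minimize over couplings and average over $(O,W)$. By Theorem 1, the last term has nonnegative expectation.

For FD, apply the same argument to the Gaussian laws with the means and covariances of $Q$ and $R$. This replacement preserves second moments and commutes with the map $K$.

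**(ii)** Since $0\preceq K\prec I$, the matrix $L=(I-K^2)^{1/2}$ is invertible. Let $\mathbf G$, $\mathbf G_K$ and $\mathbf G_L$ be the Gaussian Gram matrices of $(z_l)$, $(Kz_l)$ and $(Lz_l)$. Then $\mathbf G$ is the entrywise product of $\mathbf G_K$ and $\mathbf G_L$.

Bapat and Sunder (1985) showed that the spectrum of a positive semidefinite matrix majorizes the spectrum of its entrywise product with a correlation matrix. Thus the spectrum of $\mathbf G_K$ majorizes that of $\mathbf G$. The two spectra differ, because some entry of $\mathbf G_L$ is below one and hence $\|\mathbf G\|_2<\|\mathbf G_K\|_2$. Strict Schur concavity of Rényi entropy proves the claim.

**(iii)** By part (i), $\mathbb E\,W_2^2(Q,R_m)\le\epsilon^2\tau^2$. Draw $M$ pairs independently from an optimal coupling of $Q$ and $R_m$. For the Gaussian feature map,
$$\tfrac12\big\|\phi(y)\phi(y)^\top-\phi(y')\phi(y')^\top\big\|_1=\sqrt{1-k(y,y')^2}\le|y-y'|/\tau.$$
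The trace distance $\delta\in[0,1]$ between the two empirical kernel covariances therefore has $\mathbb E\,\delta\le\epsilon$.

Each covariance has at most $M$ nonzero eigenvalues. By Mirsky's inequality (Bhatia, 1997), the ordered spectra are within total variation distance $\delta$. The Fannes–Audenaert inequality (Audenaert, 2007) then bounds their entropy difference by $\delta\log(eM/\delta)$. This function is increasing and concave on $[0,1]$, so Jensen's inequality gives the stated bound. The strict inequality follows from part (ii). ∎

### A.5 Proof of Theorem 4

Let $\Xi$ be the matrix with columns $\xi_i$.

**(i)** The matrix $\Phi^\top\widehat C^{-1/2}/\sqrt N$ has orthonormal columns. Hence $F$ has the same nonzero eigenvalues $u_j$ as $K$, and the square root in (1) exists. Also, $\Phi F=\widehat C^{1/2}K\widehat C^{-1/2}\Phi$.

It follows that $\mathbf Y=U\Phi F+E$, where $E$ is independent of $O$ and has independent $\mathcal N(0,NF/m)$ rows. Since $\mathrm{Tr}\,F=m$,
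$$\tfrac1N\,\mathbb E\|U_\perp^\top E\|_2^2=D-r,\qquad\tfrac1N\,\mathbb E\|U^\top E\|_2^2=r.$$
These identities give $b=1$ and the Wasserstein bound.

Let $v_j$ be the corresponding unit eigenvectors of $F$, and put $t_j=mu_j/N<1$. The output is a function of the vectors
$$\mathbf Xv_j+\sqrt{1/t_j-1}\;Zv_j.\tag{6}$$
Given $O$, these are the outputs of independent Gaussian channels. Therefore
$$N\iota\le-\frac D2\sum_j\log(1-t_j)\le\frac D2\cdot\frac{m^2/N}{1-m\|K\|/N},$$
which is the stated bound on $N_{\rm eff}$.

**(ii)** As $D\to\infty$, the observable matrix $(\mathbf X^\top\mathbf X-DI)/(ND)$ converges in probability to $\Gamma=[\langle\bar a_i,\bar a_l\rangle/N]_{i,l}$.

If $K=I$, then $F$ is the projector onto the top $r$ eigenvectors of $\Gamma$. If $K=K_m$, then $F=h_\theta(\Gamma)$, where $h_\theta(x)=1-\theta/x$ for $x>\theta$, $h_\theta(x)=0$ otherwise, and $\theta$ is determined by $\mathrm{Tr}\,F=m$. Both constructions are continuous near $\Gamma$.

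Apply the relevant construction to the observable matrix, using a fixed default where it is undefined. Round the result to a $(1/D)$-net of $\{0\preceq F'\preceq I:\mathrm{Tr}\,F'=m\}$. The resulting $\widehat F$ converges to $F$ in probability and has entropy $O(N^2\log D)=o(D)$. Use $\widehat F$ in (1).

For fixed $N$, we have $\mathbb E\|\Xi^\top\Xi-DI\|=o(D)$. Thus $\mathbb E\|\Xi\widehat F\|_2^2=D\,\mathbb E\,\mathrm{Tr}\,\widehat F^2+o(D)$, which gives $b=1+o(1)$. The embedded noise has bounded second moment, and $\mathbb E\|\Phi(\widehat F-F)\|_2^2=o(D)$. This proves the Wasserstein claim.

For the information bound, condition on $\widehat F$, and define $v_j$ and $t_j$ from it. Compare the law of (6) given the data with the reference law $\mathcal N(U\Phi v_j,I/t_j)$. The formula for Gaussian KL divergence gives
$$I(X;\mathbf Y\mid O,\widehat F)\le\mathbb E\sum_j\Big[-\frac D2\log(1-t_j)+\frac{t_j}2\big(|\Xi v_j|^2-D\big)\Big]\le\frac{Dm^2}{2(N-m)}+o(D).$$
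Removing the conditioning adds at most the entropy of $\widehat F$, which is $o(D)$. The bound on $N_{\rm eff}$ follows. ∎
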